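# Sharp Complexity Thresholds for Fractional Inverse Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Lara, Marcavillaca and Yen apply their extragradient projection method to inverse mixed variational inequalities in which an affine map and a maximum of strongly convex quadratics are divided by a common affine denominator. We study how far this application can be extended, for rational data on a polytope. The problem is solvable in polynomial time, without pseudomonotonicity, if the linear part of the map plus each Hessian is positive semidefinite along the level sets of the denominator. With one arbitrarily small negative eigenvalue, solving it to an accuracy given in binary is PPAD-hard, even if that linear part is symmetric of rank one. The proof shows that affine variational inequalities on the cube are PPAD-hard for matrices that are symmetric plus rank one. We also find a sharp threshold, involving the step size and the denominator, between polynomial-time computability and NP-hardness of the proximal step. This step can be NP-hard on monotone problems that are themselves solvable in polynomial time.

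**Keywords:** Equilibrium problems; Strong quasiconvexity; Fractional programming; Variational inequalities; Computational complexity

## 1 Introduction

Given a closed convex set $K\subseteq\mathbb R^n$ and a bifunction $f$ vanishing on the diagonal, the equilibrium problem [5] is

$$\text{find } \overline x\in K:\quad f(\overline x,y)\ge0,\ \ \forall\, y\in K. \tag{1.1}$$

For pseudomonotone $f$ with $f(x,\cdot)$ strongly quasiconvex of modulus $\gamma$, the proximal methods of [10, 11] converge if $f$ has a Lipschitz-type constant $\eta$ with $12\eta<\gamma$. Lara, Marcavillaca and Yen [12], building on [16], avoid this restriction by adding a line search and a subgradient step. Their application is the inverse mixed variational inequality

$$f(x,y)=\langle x,F(y)-F(x)\rangle+G(y)-G(x),\qquad F(y)=\frac{Ay+b}{\langle c,y\rangle+d},\qquad G(y)=\frac{q(y)}{\langle c,y\rangle+d}, \tag{1.2}$$

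where $q$ is a maximum of quadratics with positive definite Hessians $E_j$. They verify pseudomonotonicity when $F$ is monotone, although the operator in their own Example 4.3 is not monotone. This raises two questions. How much monotonicity does an efficient method for (1.2) need? And can the proximal step of [12] be carried out efficiently?

We answer both for rational data on a polytope.

1. If every $A+E_j$ is positive semidefinite on $c^\perp$, then accuracy $\delta$ can be reached in time polynomial in the input length and $\log(1/\delta)$ (Theorem 3.1). This covers monotone $F$. It also covers $2\eta\le\gamma$ with no monotonicity assumption.

2. For every fixed $\varepsilon>0$, the same task is PPAD-hard on the unit cube with a single quadratic, $A=-e_1e_1^T$, $\|E_1-I\|\le\varepsilon$ and $2\eta\le(1+\varepsilon)\gamma$ (Theorem 3.3). The hard instances have denominator $1+\theta y_2$. With denominator $1$ or $1+\theta y_1$, the same numerators give polynomially solvable problems.

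3. An explicit ratio $\chi$, defined in (4.2), governs the proximal step. The step can be approximated in polynomial time when $\chi\le1$. When $\chi\le1+\varepsilon$, locating it within distance $\varepsilon/100$ is NP-hard, even for $F=0$ on a box (Theorem 4.1).

The lower bounds use numbers written in binary. They do not concern the second task at fixed accuracy, or proximal steps whose error is measured coarsely in objective value.

Variational inequalities with a Minty solution admit a polynomial algorithm [2], but the instances in our first result need not have such a solution. We use instead a scalar bisection, as Adsul et al. [1] do for rank-one games. Affine variational inequalities on the cube are PPAD-hard in general [3], and so are quadratic min-max problems [4]. Mehta [14] obtained hardness for low-rank perturbations of zero-sum games from planar fixed-point problems. For symmetric matrices, Fearnley et al. [7] proved completeness for the subclass CLS of PPAD. Our main step, Theorem 3.2, shows that a rank-one perturbation of a symmetric matrix already gives PPAD-hardness. As far as we know, this is new.

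NP-hardness is known for quadratic programs with one negative eigenvalue [15], and for minimizing a ratio plus a convex function [8, 13]. In Theorem 4.1 the added function is prescribed, namely a squared distance to a feasible point, and hardness begins immediately beyond a convexity threshold.

## 2 Preliminaries and Basic Definitions

We write $r_+=\max\{r,0\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. The projection onto $K$ and its normal cone are $P_K$ and $N_K$.

An *instance* consists of a rational polytope $K$ with nonempty interior and rational data for (1.2), where

$$q=\max_{1\le j\le J}q_j,\qquad q_j(y)=\tfrac12\langle E_jy,y\rangle+\langle g_j,y\rangle+h_j,\qquad s(y)=\langle c,y\rangle+d.$$

The $E_j$ are symmetric positive definite, and $M_1:=\min_Ks>0$. Set

$$M_2=\max_Ks,\qquad \lambda=\min_j\lambda_{\min}(E_j),\qquad \gamma=\lambda/M_2 .$$

The assumptions of [12] are:

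- (A0) $f(x,x)=0$ on $K$.
- (A1) $f$ is continuous near $K\times K$.
- (A2) $f$ is pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (A3) Each $f(x,\cdot)$ is strongly quasiconvex on $K$ with modulus $\gamma$.

Every instance satisfies (A0), (A1) and (A3); see [12, Proposition 4.1]. Put $\varphi_x(y)=(q(y)+\langle x,Ay+b\rangle)/s(y)$. Then $f(x,y)=\varphi_x(y)-\varphi_x(x)$, and

$$s(y)f(x,y)=q(y)-q(x)+\langle A^Tx-\varphi_x(x)c,\;y-x\rangle. \tag{2.1}$$

The Lipschitz-type condition with constant $\eta$ requires, for all $x,y,z\in K$,

$$f(x,z)-f(x,y)-f(y,z)=\langle x-y,F(z)-F(y)\rangle\le\eta\left(\|x-y\|^2+\|y-z\|^2\right). \tag{2.2}$$

It holds whenever $F$ is $2\eta$-Lipschitz.

A *$\delta$-solution* is a point $x\in K$ with $f(x,y)\ge-\delta$ for all $y\in K$. All rational inputs, including $\delta$, are written in binary, and the *size* of a number is its encoding length. The following consequence of the ellipsoid method is standard.

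**Lemma 2.1.** ([9, Section 4.3]) *Let $h$ be convex and Lipschitz on $K$, with a known Lipschitz constant of polynomial size. Suppose that $h$ can be evaluated to any given accuracy in polynomial time. Then a rational $x\in K$ with $h(x)\le\min_Kh+\delta$ can be found in polynomial time.*

A *circuit* with input $t\in\mathbb R^k$ is a list of rational affine functions $\ell_1,\dots,\ell_m,\ell$. It computes

$$z_i=\big(\ell_i(t,z_1,\dots,z_{i-1})\big)_+,\qquad \Gamma(t)=\ell(t,z_1,\dots,z_m).$$

Circuits simulate sums, rational multiples, maxima and minima with polynomial overhead. We call $t$ *regular* if $|\ell_i(t,z_1,\dots,z_{i-1})|\ge1/2$ for every $i$. In that case $\Gamma$ is affine near $t$.

**Lemma 2.2.** *Given circuits for a map $\Phi:[0,1]^2\to[\frac14,\frac34]^2$, it is PPAD-hard to find $t$ with $\|\Phi(t)-t\|_\infty\le\frac1{10}$.*

*Proof.* By [6, Theorems 3.6 and 3.7], which strengthen [14], this is true for maps $\Phi_0:[0,1]^2\to[0,1]^2$ and tolerance $\frac15$. Put $\pi(t)=P_{[0,1]^2}(2t-(\frac12,\frac12))$ and $\Phi=(\frac14,\frac14)+\frac12\Phi_0\circ\pi$. If $\|\Phi(t)-t\|_\infty\le\frac1{10}$, then $\|\Phi_0(\pi(t))-\pi(t)\|_\infty\le\frac15$. □

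We also need the usual digit extraction circuit (cf. [14, Lemma 9]). Starting from $r_k=\phi$, define for $i=k-1,\dots,0$

$$\pi_i=\big(8(r_{i+1}-2^i)+\tfrac12\big)_+-\big(8(r_{i+1}-2^i)-\tfrac12\big)_+,\qquad r_i=r_{i+1}-2^i\pi_i,$$

and set $\operatorname{saw}(\phi)=r_0$. Note that $\pi_i\in[0,1]$ for every real $\phi$.

**Lemma 2.3.** *For $\phi\in[0,2^k]$ the following assertions hold.*

*(a) $|\operatorname{saw}(\phi)|\le2$.*

*(b) If $\operatorname{dist}(\phi,\mathbb Z)\ge\frac18$, then $\phi$ is regular, the $\pi_i$ are the binary digits of $\lfloor\phi\rfloor$, and $\operatorname{saw}'(\phi)=1$.*

*(c) On this interval, $\operatorname{dist}(\cdot,\mathbb Z)$ is computed by a circuit of size polynomial in $k$.*

*Proof.* (a) We have $r_i\in[-\frac1{16},2^i+\frac1{16}]$ by downward induction. Indeed, put $u=r_{i+1}-2^i$. Then $r_i=r_{i+1}$ if $u\le-\frac1{16}$, $r_i=u$ if $u\ge\frac1{16}$, and $r_i\in[u,u+2^i]$ otherwise.

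(b) Inductively, $r_{i+1}$ is the remainder of $\phi$ modulo $2^{i+1}$. Thus $|u|\ge\frac18$, both gate arguments have modulus at least $\frac12$, and $\pi_i$ is the next digit.

(c) Apply $\phi\mapsto\min\{\phi,2^i-\phi\}$ for $i=k,\dots,0$. This preserves the distance to $\mathbb Z$ and ends in $[0,\frac12]$. □

For an affine map $V$, problem $\mathrm{VI}(V)$ asks for $x\in[0,1]^n$ with $\langle V(x),y-x\rangle\ge0$ for all $y\in[0,1]^n$. We recall a standard rounding argument.

**Lemma 2.4.** *Given a rational affine $V$, one can compute $\delta_0>0$ in polynomial time with the following property. From any rational $x\in[0,1]^n$ with $\langle V(x),y-x\rangle\ge-\delta_0$ for all $y\in[0,1]^n$, a solution of $\mathrm{VI}(V)$ can be computed in polynomial time.*

*Proof.* Let $T(x)=P_{[0,1]^n}(x-V(x))$. Then $\|x-T(x)\|^2\le\langle V(x),x-T(x)\rangle\le\delta_0$. Fixing which coordinates are truncated at $0$ or $1$ gives a polytope containing $x$ on which $T$ is affine. Minimizing $\|z-T(z)\|_\infty$ over it is a linear program. Its value is at most $\sqrt{\delta_0}$ and has size polynomial in that of $V$. For a suitable $\delta_0$ of polynomial size, the value is therefore zero. □

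## 3 Complexity of Fractional Inverse Mixed Variational Inequalities

### 3.1 The Polynomial Case

We replace (A2) by the following assumption.

- (A2′) A rational $c_0\ne0$ is given such that $c\in\mathbb Rc_0$ and $\langle(A+E_j)v,v\rangle\ge0$ for all $v\perp c_0$ and all $j$.

If $c\neq0$, we may take $c_0=c$.

**Theorem 3.1.** *Under (A2′), a $\delta$-solution can be computed in polynomial time.*

*Proof.* Write $c=\theta c_0$. Take rational bounds $R\ge\max_K\|x\|$ and $N\ge\max_j\|A+E_j\|$, and put

$$\mu=\frac{\delta M_1}{8R^2},\qquad \rho=\frac{N+2N^2/\mu}{\|c_0\|^2},\qquad B=A^T+\rho c_0c_0^T+\mu I.$$

Decompose $v=v'+v''$ with $v'\perp c_0$ and $v''\in\mathbb Rc_0$. By (A2′),

$$\langle(A+E_j)v,v\rangle\ge-2N\|v'\|\|v''\|-N\|v''\|^2\ge-\tfrac\mu2\|v'\|^2-\rho\langle c_0,v\rangle^2 .$$

Hence $p_\tau(x)=q(x)+\frac12\langle Bx,x\rangle-\tau\langle c_0,x\rangle$ is strongly convex with modulus $\mu/2$, for every $\tau\in\mathbb R$. With $Z=(B-B^T)/2$, the inclusion

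$$0\in\partial p_\tau(x)+Zx+N_K(x)=\partial q(x)+Bx-\tau c_0+N_K(x) \tag{3.1}$$

is strongly monotone. It has a unique solution $x(\tau)$, which is Lipschitz in $\tau$ with constant $2\|c_0\|/\mu$.

To approximate $x(\tau)$, consider the convex function

$$\Theta(x)=p_\tau(x)-\min_{y\in K}\{p_\tau(y)+\langle Zx,y\rangle\}.$$

It vanishes at $x(\tau)$. Taking $y=x(\tau)$ and using $Z^T=-Z$ gives $\Theta(x)\ge\frac\mu4\|x-x(\tau)\|^2$ on $K$. Applying Lemma 2.1 to evaluate $\Theta$, and again to minimize it, we approximate $x(\tau)$ to any accuracy in polynomial time.

Now let

$$\psi(\tau)=\tau-\theta\varphi_{x(\tau)}(x(\tau))-\rho\langle c_0,x(\tau)\rangle .$$

Its Lipschitz constant and $\sup_\tau|\psi(\tau)-\tau|$ have computable bounds of polynomial size. Thus $\psi$ changes sign on a known interval, and bisection finds $\tau$ with $|\psi(\tau)|\,\|c_0\|\le\mu R$ in polynomial time. Approximate evaluations suffice, since each one certifies either this inequality or the sign of $\psi(\tau)$.

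For $x=x(\tau)$ and $y\in K$, relations (2.1) and (3.1) give

$$s(y)f(x,y)\ge-\langle\mu x-\psi(\tau)c_0,y-x\rangle\ge-4\mu R^2=-\delta M_1/2 .$$

So $x(\tau)$ is a $\delta/2$-solution. Since $f$ has a Lipschitz constant of polynomial size on $K\times K$, a sufficiently accurate approximation in $K$ is a $\delta$-solution. □

**Corollary 3.1.** *A $\delta$-solution can be computed in polynomial time if $F$ is monotone on $K$, or if (2.2) holds with $2\eta\le\gamma$.*

*Proof.* Take $y\in\operatorname{int}K$ and a small $v\perp c$. Then $F(y+v)-F(y)=Av/s(y)$, so monotonicity gives $\langle Av,v\rangle\ge0$. In the second case, (2.2) with $x=y-v$ and $z=y+v$ gives $\langle Av,v\rangle\ge-2\eta M_2\|v\|^2\ge-\lambda\|v\|^2$. In both cases (A2′) holds. □

**Remark 3.1.** Theorem 3.1 applies whenever $A$ is positive semidefinite, as in [12, Example 4.3]. There $F$ is not monotone, since its second component vanishes while its first depends on the second variable. We do not claim that (A2) implies (A2′).

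### 3.2 The Lower Bound

We first encode circuits by quadratics. The gate penalty and the propagation of derivatives in (d) are adapted from [7]. Rescaling the variables keeps the Hessian close to a projection matrix.

**Proposition 3.1.** *Given a circuit $\Gamma$ with $k$ inputs and $m\ge1$ gates, and a rational $\sigma\in\,]0,\frac12]$, put $W=[0,1]^{2m}$. One can compute in polynomial time a quadratic $H$ and an affine $\widehat\Gamma$ on $[0,1]^k\times W$, and rationals $L\ge\max\{1,\|\nabla\widehat\Gamma\|\}$ and $\mu_0>0$, such that:*

*(a) $\|\nabla^2H-\operatorname{diag}(0_k,I_{2m})\|\le\sigma$.*

*(b) For each $t\in[0,1]^k$ there is $w(t)\in W$ with $H(t,w(t))=0$, $\widehat\Gamma(t,w(t))=\Gamma(t)$ and $H(t,w)\ge\frac14\|w-w(t)\|^2$ on $W$.*

*(c) If $\mu\in\mathbb R$ and $w$ minimizes $(H+\mu\widehat\Gamma)(t,\cdot)$ on $W$, then*

$$|\widehat\Gamma(t,w)-\Gamma(t)|\le4L^2|\mu|,\qquad \|\nabla_t(H+\mu\widehat\Gamma)(t,w)\|\le3L|\mu| .$$

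*(d) If, in (c), $t$ is regular and $|\mu|\le\mu_0$, then $\nabla_t(H+\mu\widehat\Gamma)(t,w)=\mu\nabla\Gamma(t)$.*

*The same $L$ can be used after multiplying all constant terms of the circuit by a rational number in $]0,1]$.*

*Proof.* Let $\Lambda\ge1$ bound the sum of the absolute values of the coefficients of each $\ell_i$, including its constant term. Put $\varrho=\sigma/(4m\Lambda)$ and $w=(p,p')$, and define

$$\widehat\ell_i=\varrho^i\ell_i(t,p_1/\varrho,\dots,p_{i-1}/\varrho^{i-1}),\qquad \widehat\Gamma=\ell(t,p_1/\varrho,\dots,p_m/\varrho^m).$$

Choose $L$ accordingly. Shrinking the constant terms allows the same $\Lambda$ and leaves $\nabla\widehat\Gamma$ unchanged, which gives the last assertion. The absolute coefficients of $\widehat\ell_i$ sum to at most $\varrho\Lambda\le\frac18$. Set

$$H=\sum_i\Big[\tfrac12(p_i-p_i'-\widehat\ell_i)^2+p_ip_i'\Big]=\tfrac12\|w\|^2+\sum_i\Big[\tfrac12\widehat\ell_i^{\,2}-(p_i-p_i')\widehat\ell_i\Big].$$

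(a) Each bracket in the last sum has Hessian of norm at most $(\varrho\Lambda)^2+2\sqrt2\varrho\Lambda\le\sigma/m$.

(b) Define $w(t)$ recursively by $p_i=(\widehat\ell_i)_+=\varrho^iz_i$ and $p_i'=(-\widehat\ell_i)_+$. These numbers lie in $[0,\frac18]$. All residuals $p_i-p_i'-\widehat\ell_i$ and all products $p_ip_i'$ vanish there. The growth bound follows because $H(t,\cdot)$ is nonnegative on $W$ and strongly convex with modulus $\frac12$.

(c) Comparison with $w(t)$ gives $\frac14\|w-w(t)\|^2\le L|\mu|\|w-w(t)\|$, so $\|w-w(t)\|\le4L|\mu|$. Both estimates follow, using (a) and $\nabla_tH(t,w(t))=0$.

(d) In each pair $(p_i,p_i')$ of $w(t)$, one coordinate lies in $[\varrho^m/2,\frac18]$ and the other is zero. Call them active and inactive. At $w(t)$, the derivative of $H$ in an inactive coordinate equals the value of its active partner.

Take $\mu_0=\varrho^m/(20L)$, so that $\|w-w(t)\|\le\varrho^m/5$. At $w$, the derivative of $H+\mu\widehat\Gamma$ in an inactive coordinate is then at least $\varrho^m(\frac12-\frac3{10}-\frac1{20})>0$. Hence these coordinates of $w$ are zero. The active coordinates lie in $]0,1[$, so the derivatives in them vanish.

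The formulas for $w(\cdot)$ are affine near $t$. For $e\in\mathbb R^k$, the vector $v=(e,Dw(t)e)$ has zero inactive components. Along $(t,w)+\mathbb Rv$ the residuals are constant and the products $p_ip_i'$ vanish, so $H$ is constant. Consequently,

$$\langle\nabla_t(H+\mu\widehat\Gamma),e\rangle=\langle\nabla(H+\mu\widehat\Gamma),v\rangle=\mu\langle\nabla\widehat\Gamma,v\rangle=\mu\langle\nabla\Gamma(t),e\rangle .\qquad\square$$

A planar fixed-point problem has two equations. A rank-one term can impose one of them, so the other must come from a partial derivative of a potential. Multiplying a function $a$ by a steep sawtooth produces a derivative nearly proportional to $a$, except where the sawtooth falls. We use two shifted sawteeth with amplitudes that do not depend on their frequency. The rank-one equation then forces each amplitude to vanish where its sawtooth falls.

**Theorem 3.2.** *Fix a rational $\sigma\in\,]0,\frac12]$. It is PPAD-hard to solve $\mathrm{VI}(V)$ for*

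$$V(x)=\nabla Q(x)-\langle u,x\rangle e_2,$$

*where $Q$ is a rational quadratic, $\|\nabla^2Q-\operatorname{diag}(0,0,1,\dots,1)\|\le\sigma$, and $u$ is rational with $\|u\|\le\sigma$.*

*Proof.* Let $\Phi$ be as in Lemma 2.2 and put $(R_1,R_2)(t)=50(\Phi(t)-t)$. It suffices to construct $V$ so that the first two coordinates $t$ of every solution satisfy $|R_1|,|R_2|\le5$.

*Step 1: the circuits.* Define

$$\omega_0=(1+R_2)_+,\qquad \omega_1=(1-R_2)_+,\qquad a_j=\max\{-\omega_j,\min\{R_1,\omega_j\}\}\quad(j=0,1).$$

Since $\max\{\omega_0,\omega_1\}\ge1$,

$$|R_1|\ge1\ \Longrightarrow\ \operatorname{sign}(R_1)\,(a_0+a_1)\ge1. \tag{3.2}$$

Apply Proposition 3.1, with tolerance $\sigma/6$, to $a_0$ and $a_1$. Let $L_0$ be the larger of their constants $L$. Only now choose $\Omega$, the least power of two with $\Omega\ge20L_0$. Using Lemma 2.3 with $2^k=2\Omega$, define

$$S_j(t)=\operatorname{saw}(\Omega t_1+j/2),\qquad \psi(t)=R_2(t)+4-16\operatorname{dist}(\Omega t_1,\mathbb Z).$$

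Apply Proposition 3.1 to these three circuits with the same tolerance.

*Step 2: the operator.* Let $x$ consist of $t$ and a separate block $w^\Gamma$ for each $\Gamma\in\{a_0,a_1,S_0,S_1,\psi\}$. Let $L\ge\Omega$ bound the five constants $L$ and all five functions $|\widehat\Gamma|$ on the cube. Let $\mu_0$ be the least of the five thresholds. Set

$$\nu=\frac\sigma L,\qquad \kappa=\min\Big\{\frac{\sigma}{100L^4},\frac{\mu_0}L\Big\},$$

$$Q=\sum_\Gamma H_\Gamma-\kappa\big(\widehat a_0\widehat S_0+\widehat a_1\widehat S_1\big),\qquad V=\nabla Q-\nu\widehat\psi\,e_2 .$$

The construction takes polynomial time. The Hessian error is at most $5\sigma/6+4\kappa L^2\le\sigma$, and $\|\nu\nabla\widehat\psi\|\le\sigma$. The constant term of $\widehat\psi$ can be moved into the linear part of $Q$, so $V$ has the required form.

Let $x$ solve $\mathrm{VI}(V)$. From now on, functions with a hat are evaluated at $x$ and circuits at $t$. By convexity, each block minimizes $(H_\Gamma+\mu_\Gamma\widehat\Gamma)(t,\cdot)$, where

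$$\mu_{a_j}=-\kappa\widehat S_j,\qquad \mu_{S_j}=-\kappa\widehat a_j,\qquad \mu_\psi=0.$$

Here $|\mu_\Gamma|\le\kappa L\le\mu_0$. Put $T_\Gamma=\nabla_tH_\Gamma+\mu_\Gamma\nabla_t\widehat\Gamma$, so that $\nabla_tQ=\sum_\Gamma T_\Gamma$. Proposition 3.1(c) gives

$$\widehat\psi=\psi,\qquad T_\psi=0,\qquad |\widehat\Gamma-\Gamma|\le4\kappa L^3\le\frac1{25L},\qquad \|\nabla_tQ\|\le12\kappa L^2\le\nu. \tag{3.3}$$

Testing the variational inequality with $t_i$ replaced by $\Phi_i(t)$ gives

$$V_i(x)R_i\ge0\qquad(i=1,2). \tag{3.4}$$

*Step 3: the second coordinate.* We have $|\psi-R_2|\le4$. If $|R_2|>5$, then $\psi$ has the sign of $R_2$ and $|\psi|>1$. By (3.3), $V_2(x)=\partial_2Q-\nu\psi$ has the opposite sign, contradicting (3.4). Hence $|R_2|\le5$.

Since $\Phi_2\in[\frac14,\frac34]$, it follows that $0<t_2<1$. Thus $V_2(x)=0$ and $|\psi|\le1$.

Write $\Delta=\operatorname{dist}(\Omega t_1,\mathbb Z)$. If $\Delta<\frac18$, then $|\psi|\le1$ forces $R_2<-1$, so $a_0=0$. If $\Delta>\frac38$, then $R_2>1$, so $a_1=0$. Since $\operatorname{dist}(\Omega t_1+\frac12,\mathbb Z)=\frac12-\Delta$, Lemma 2.3(b) shows that, for each $j$,

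$$a_j=0,\quad\text{or}\quad t\text{ is regular for }S_j\text{ and }\partial_1S_j=\Omega. \tag{3.5}$$

*Step 4: the first coordinate.* In the first case of (3.5), Proposition 3.1(c) and (3.3) give $\|T_{S_j}\|\le3L\kappa|\widehat a_j|\le3\kappa/25$. In the second case, Proposition 3.1(d) gives $(T_{S_j})_1=-\kappa\Omega\widehat a_j$. In both cases,

$$|(T_{S_j})_1+\kappa\Omega a_j|\le\kappa/2 .$$

Moreover, $|\widehat S_j|\le3$ by Lemma 2.3(a) and (3.3). Proposition 3.1(c), now with the constant $L_0$, gives $\|T_{a_j}\|\le9L_0\kappa$. Summing,

$$\big|V_1(x)/\kappa+\Omega(a_0+a_1)\big|\le18L_0+1<\Omega .$$

If $|R_1|\ge1$, then (3.2) yields $V_1(x)R_1<0$, contradicting (3.4). Hence $|R_1|<1$. □

The denominator in (1.2) can supply the rank-one term.

**Theorem 3.3.** *Fix a rational $\varepsilon\in\,]0,1[$. Computing a $\delta$-solution, with $\delta$ given in binary, is PPAD-hard for instances with $K=[0,1]^n$, $J=1$,*

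$$F(y)=\frac{b-y_1e_1}{1+\theta y_2},\qquad G(y)=\frac{q(y)}{1+\theta y_2},\qquad 0<\theta\le\varepsilon,\qquad \|E_1-I\|\le\varepsilon,$$

*that satisfy (2.2) with $2\eta\le(1+\varepsilon)\gamma$. In these instances $A+E_1$ is symmetric, is positive definite on $e_1^\perp$, and has no eigenvalue below $-\varepsilon$.*

*Proof.* Take $V,Q,u$ from Theorem 3.2 with $\sigma=\varepsilon/20$. For $0<\theta\le\sigma$, set

$$q(y)=Q(y)+\tfrac12(y_1^2+y_2^2),\quad A=-e_1e_1^T,\quad b=(e_2+u)/\theta,\quad c=\theta e_2,\quad d=1.$$

Then $\|E_1-I\|\le\sigma$, which gives the assertions on $A+E_1$. Moreover,

$$F(y)=b-\frac{y_1e_1+y_2(e_2+u)}{1+\theta y_2}.$$

The map $t\mapsto t/(1+\theta t_2)$ is $(1+2\theta)$-Lipschitz on $[0,1]^2$. Hence (2.2) holds with $2\eta=(1+\sigma)(1+2\sigma)$. Since $\gamma\ge(1-\sigma)/(1+\sigma)$, we get $2\eta\le(1+\varepsilon)\gamma$.

Direct computation gives

$$\nabla q(x)+A^Tx-\varphi_x(x)c=V(x)-\theta\,\frac{q(x)-x_1^2-x_2\langle e_2+u,x\rangle}{1+\theta x_2}\,e_2 .$$

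On $K$, the fraction is bounded in modulus by a computable $C$ of polynomial size, independent of $\theta$. Let $x$ be a $\delta$-solution with $\delta\le1$, and let $y\in K$. Apply (2.1) at $x+\sqrt\delta(y-x)$. Using $s\le2$, $\|E_1\|\le2$ and $\|y-x\|^2\le n$, we obtain

$$\langle V(x),y-x\rangle\ge-(n+2)\sqrt\delta-C\theta .$$

Choose $\theta$ and $\delta$ of polynomial size so that the right side is at least $-\delta_0$. Lemma 2.4 then produces a solution of $\mathrm{VI}(V)$. □

**Remark 3.2.** Unless every problem in PPAD is solvable in polynomial time, the constant $2$ in Corollary 3.1 cannot be lowered, and (A2′) cannot tolerate one negative eigenvalue of any fixed relative size. The denominator is essential to these instances. Replacing it by $1$ or by $1+\theta y_1$ restores (A2′) with $c_0=e_1$.

## 4 Applications to the Extragradient Projection Method

An iteration of [12, Algorithm 1] begins with

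$$y^k\in\operatorname{Prox}_{\beta_kf(x^k,\cdot)}(K,x^k):=\operatorname*{argmin}_{y\in K}\Big\{f(x^k,y)+\frac1{2\beta_k}\|y-x^k\|^2\Big\}.$$

A line search selects $z^k\in[x^k,y^k]$. Then $x^{k+1}=P_K(x^k-\alpha_k\xi^k)$, where $\alpha_k>0$ and $\xi^k$ is a strong subgradient of $f(z^k,\cdot)$ at $x^k$. We need only one consequence of its definition [12, (2.8)]:

$$\big(f(z^k,y)-f(z^k,x^k)\big)_+\ge\frac1{\beta_k}\langle\xi^k,y-x^k\rangle-\frac1{2\beta_k}\|y-x^k\|^2,\quad\forall\,y\in K. \tag{4.1}$$

### 4.1 The Proximal Step

For $\beta>0$ and $D=\operatorname{diam}K$, define

$$\chi=\frac{2\|c\|D}{M_1+\beta\lambda}. \tag{4.2}$$

**Theorem 4.1.** *The following assertions hold for rational $\beta>0$.*

*(a) If $\chi\le1$ and $x\in K$ is rational, then $\operatorname{Prox}_{\beta f(x,\cdot)}(K,x)$ is a singleton. It can be approximated within distance $\delta$ in polynomial time.*

*(b) Fix $\beta$ and a rational $\varepsilon\in\,]0,1]$. It is NP-hard to find a point within distance $\varepsilon/100$ of $\operatorname{Prox}_{\beta f(x,\cdot)}(K,x)$, even if $\chi\le1+\varepsilon$, $F=0$, $J=1$, $s(y)=1+y_1$, $K\subseteq[0,1]^n$ is a box and $x=e_1\in K$.*

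*Proof.* The proximal points minimize $N/s$ on $K$, where $N=\max_jN_j$ and

$$N_j(y)=q_j(y)+\langle x,Ay+b\rangle+\frac{s(y)}{2\beta}\|y-x\|^2 .$$

(a) For $y\in K$, the condition $\chi\le1$ gives

$$\lambda_{\min}(\nabla^2N_j(y))\ge\lambda+\frac{M_1-2\|c\|\|y-x\|}\beta\ge\lambda\Big(1-\frac{\|y-x\|}D\Big)\ge\frac\lambda2\Big(1-\frac{\|y-x\|^2}{D^2}\Big).$$

In particular, $N$ is convex on $K$. If $y,y+v\in K$ and $\tau\in[0,1]$, then $\|y+\tau v-x\|^2\le D^2-\tau(1-\tau)\|v\|^2$. So the second derivative of $\tau\mapsto N_j(y+\tau v)$ is at least $\lambda\tau(1-\tau)\|v\|^4/(2D^2)$. Integrating against $\frac12\min\{\tau,1-\tau\}$ and maximizing over $j$ gives

$$N(y+v/2)\le\tfrac12N(y)+\tfrac12N(y+v)-\frac{\lambda\|v\|^4}{80D^2}.$$

Let $\overline y$ minimize $N/s$, with value $\overline\ell$. The function $N-\overline\ell s$ is nonnegative on $K$, vanishes at $\overline y$, and satisfies the same midpoint inequality. Therefore

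$$\frac{N(y)}{s(y)}-\overline\ell\ge\frac{\lambda\|y-\overline y\|^4}{40M_2D^2},\quad\forall\,y\in K.$$

This proves uniqueness and reduces the task to approximate minimization of $N/s$. That is done by bisection on $\ell$, applying Lemma 2.1 to $N-\ell s$.

(b) Replacing $q$ by $q/\beta$ reduces the general case to $\beta=1$. Put $a=\varepsilon/30$, and consider a 3SAT formula with $k$ variables. Using the outputs $\pi_i(\phi)$ of the digit circuit, give each literal the value $\pi_i$ or $1-\pi_i$. Let $\Xi(\phi)$ be the minimum, over the clauses, of the largest literal value in the clause. Set

$$\Gamma(\phi)=\big(\min\{2\Xi(\phi)-1,\;2(2^k-\phi)\}\big)_+ .$$

This vanishes for $\phi\ge2^k$. If the formula is unsatisfiable, then $\Gamma\equiv0$, since rounding the $\pi_i$ at a point with $\Xi>\frac12$ would satisfy it. Otherwise $\Gamma(i+\frac12)=1$ for some integer $0\le i<2^k$.

Multiplying the constant terms by $r\in\,]0,1]$ gives a circuit for $\Gamma_r(t)=r\Gamma(t/r)$. Apply Proposition 3.1 to it with $\sigma=a$. Since $L$ does not depend on $r$, we may set

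$$r=\frac{a^2}{100\cdot8^kL^2},\qquad \kappa=\frac{ar}{10L^2},\qquad \omega=\kappa^2L^2 .$$

Then $2^kr\le a/4$, $(2^kr)^3=\omega\le a$ and $\kappa r=10\omega/a$. By Proposition 3.1(b),

$$-\omega\le\min_{w\in W}(H-\kappa\widehat\Gamma_r)(t,w)+\kappa\Gamma_r(t)\le0. \tag{4.3}$$

Add a variable $v\in[0,1]$. Let $n$ be the total number of variables, and put $\zeta=\omega/n$ and $y=(t,\zeta v,\zeta w)$. Thus $K=[0,1]\times[0,\zeta]^{n-1}$. Take $A=0$, $b=0$, $s=1+t$, $x=e_1$ and

$$q(y)=(H-\kappa\widehat\Gamma_r)(t,w)+\frac{27a}8\big(v^2-2v(t-a)\big)-\frac{2\omega}at-\frac{1-t-t^2}2 .$$

Using $v^2-2vt\ge v^2/2-2t^2$ and $\zeta^2\le a$, we obtain, for all $y\in\mathbb R^n$,

$$\langle E_1y,y\rangle\ge(1-15a)t^2+\frac{27a}8v^2+\frac12\|w\|^2\ge(1-15a)\|y\|^2 .$$

Hence $\lambda\ge1-\varepsilon/2$. Since $D\le1+a$, we have $\chi\le(1+\varepsilon/30)/(1-\varepsilon/4)\le1+\varepsilon$.

Let $\underline N(t)$ be the minimum of $N$ over $v$ and $w$. We have $(1+t)(1-t)^2=1-t-t^2+t^3$, and the other coordinates contribute between $0$ and $n\zeta^2\le\omega$ to $\frac12s(y)\|y-x\|^2$. Therefore (4.3) gives

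$$\Big|\underline N(t)-U(t)+\kappa\Gamma_r(t)+\frac{2\omega}at\Big|\le\omega,\qquad U(t):=\frac{t^3}2-\frac{27a}8(t-a)_+^2 .$$

For $t\ge a$, we have $U(t)=\frac12(t-3a)^2(t-\frac34a)$. Thus $U\ge0$ on $[0,1]$ and $U(3a)=0$.

Suppose that the formula is unsatisfiable. Then $\underline N(t)/(1+t)\ge-3\omega$ for $t\le a$, whereas its value at $3a$ is at most $-5\omega/(1+3a)<-4\omega$. So every proximal point has $t>a$.

Suppose that it is satisfiable. Then $\underline N(t)/(1+t)\ge-3\omega/a$ for $t\ge2^kr$. At $t=r(i+\frac12)$, however, $\underline N(t)\le2\omega-10\omega/a\le-8\omega/a$, so the ratio is at most $-4\omega/a$. So every proximal point has $t<a/4$.

A point within distance $\varepsilon/100=0.3a$ of the proximal set distinguishes the two cases. □

**Remark 4.1.** The instances in (b) satisfy (A0)–(A3), and (2.2) with $\eta=0$. They are solvable in polynomial time by Corollary 3.1. Thus, unless P = NP, the first step of [12, Algorithm 1] is harder on these instances than the problem it is meant to solve. The construction uses a thin box and an ill-conditioned Hessian.

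### 4.2 Failure of Convergence under (A2′)

Even with exact proximal steps, the method of [12] need not converge on the class of Theorem 3.1.

**Example 4.1.** Take

$$K=[-\tfrac12,\tfrac12]\times[-\tfrac14,\tfrac14],\quad A=0,\quad b=(-4,9),\quad c=(1,1),\quad d=1,\quad q(y)=\tfrac12y_1^2+y_2^2 .$$

Assumption (A2′) holds. By (2.1), a solution has the form $x=(\tau,\tau/2)$, where $\tau$ is the projection of $\varphi_x(x)$ onto $[-\frac12,\frac12]$. At such a point $\varphi_x(x)=\tau/2$, so $0$ is the unique solution. We have $f(0,y)>0$ for $y\neq0$, and $f((0,\frac14),0)>0$. Hence (A2) fails and there is no Minty solution.

We claim that there is $\overline\beta>0$ such that, if all $\beta_k\le\overline\beta$, the iterates can converge to $0$ only by reaching it exactly. This holds for all step sizes $\alpha_k$ and all line-search parameters.

Indeed, on $K\times K$,

$$\nabla\varphi_z(y)=E_1y-\langle b,z\rangle c+O(\|y\|^2+\|z\|^2).$$

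Optimality of $y^k$ gives $\|y^k-x^k\|\le\beta_k\|\nabla\varphi_{x^k}(y^k)\|$. For small $\overline\beta$, it follows that $\|z^k-x^k\|=O(\beta_k\|x^k\|)$, and hence

$$\nabla\varphi_{z^k}(x^k)=Yx^k+O\big((\overline\beta+\|x^k\|)\|x^k\|\big),\qquad Y=E_1-cb^T=\begin{pmatrix}5&-9\\4&-7\end{pmatrix}.$$

Both eigenvalues of $Y$ equal $-1$. So there is a symmetric positive definite $X$ with $XY+Y^TX=-I$.

Suppose that $x^k\to0$. For large $k$, the iterates are interior and the projection is inactive. Letting $y\to x^k$ in (4.1) gives $\langle\xi^k,v\rangle\le\beta_k\langle\nabla\varphi_{z^k}(x^k),v\rangle_+$ for all $v$. Thus $x^{k+1}=x^k-\tau_k\nabla\varphi_{z^k}(x^k)$ with $\tau_k\ge0$, and

$$\langle Xx^{k+1},x^{k+1}\rangle\ge\langle Xx^k,x^k\rangle+\tau_k\big(1-O(\overline\beta+\|x^k\|)\big)\|x^k\|^2 .$$

For small $\overline\beta$, the sequence $\langle Xx^k,x^k\rangle$ is eventually nondecreasing. It can tend to zero only if $x^k=0$ for some $k$.

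## 5 Conclusions

For the fractional problems of [12] on polytopes, monotonicity of the operator can be replaced by a semidefiniteness condition along the level sets of the denominator, with running time polynomial in the input length and $\log(1/\delta)$. One further direction of arbitrarily weak negative curvature makes this task PPAD-hard, even when the matrix in the numerator is symmetric of rank one. The proximal step has a separate threshold, $\chi=1$, which monotone problems can exceed. We leave open the complexity of (1.2) when the operator $F$ is only assumed to be pseudomonotone.

## References

[1] B. Adsul, J. Garg, R. Mehta, M. Sohoni, B. von Stengel, Fast algorithms for rank-1 bimatrix games, *Oper. Res.*, **69**, 613–631, (2021).

[2] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432, (2025).

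[3] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, Improved hardness results for min-max optimization with coupled constraints, arXiv:2411.03248, (2024).

[4] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender, The complexity of min-max optimization for quadratic polynomials, arXiv:2606.17000, (2026).

[5] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63**, 123–145, (1994).

[6] A. Deligkas, J. Fearnley, R. Savani, Path polymatrix games are PPAD-hard, arXiv:2002.12119; conference version in *ICALP*, (2020).

[7] J. Fearnley, P.W. Goldberg, A. Hollender, R. Savani, The complexity of computing KKT solutions of quadratic programs, *STOC*, (2024); arXiv:2311.13738.

[8] R.W. Freund, F. Jarre, Solving the sum-of-ratios problem by an interior-point method, *J. Global Optim.*, **19**, 83–102, (2001).

[9] M. Grötschel, L. Lovász, A. Schrijver. "Geometric Algorithms and Combinatorial Optimization". Springer, Berlin, (1988).

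[10] A. Iusem, F. Lara, Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems, *J. Optim. Theory Appl.*, **193**, 443–461, (2022).

[11] A. Iusem, F. Lara, R.T. Marcavillaca, L.H. Yen, A two-step proximal point algorithm for nonconvex equilibrium problems with applications to fractional programming, *J. Global Optim.*, (2024).

[12] F. Lara, R.T. Marcavillaca, L.H. Yen, An extragradient projection method for strongly quasiconvex equilibrium problems with applications, version of February 2, (2024).

[13] T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Global Optim.*, **9**, 113–119, (1996).

[14] R. Mehta, Constant rank bimatrix games are PPAD-hard, *STOC*, (2014); arXiv:1402.3350.

[15] P.M. Pardalos, S.A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optim.*, **1**, 15–22, (1991).

[16] L.H. Yen, L.D. Muu, An extragradient algorithm for quasiconvex equilibrium problems without monotonicity, *J. Global Optim.*, DOI: 10.1007/s10898-023-01291-y, (2023).
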